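\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\begin{document}

\title{Central limit theorems for data-driven extreme value estimates\\
of arbitrary Poisson point process boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a central limit theorem for an estimate of the boundary of a Poisson
point process, assuming only that the boundary is integrable. The estimate
averages bias corrected extreme values over a window chosen by a test. Its
studentized error is asymptotically standard Gaussian at almost every point.
For H\"older boundaries of unknown order, the speed is minimax up to an
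arbitrarily slow factor. We bound the Hausdorff dimension of the set where the
Gaussian limit fails, and we show that no estimate with these speeds admits a
smaller bound.
\end{abstract}

\section{Introduction}

Recovering a region from random points scattered inside it is an old question
in image analysis and in the econometrics of production, see
\textsc{Korostelev} \& \textsc{Tsybakov}~(1993). We deal with regions
\begin{equation}
S=\{(x,y):x\in E,\ 0\leq y\leq f(x)\}, \label{defS}
\end{equation}
observed through a Poisson process with intensity of order $n$. The goal is a
Gaussian limit law centered at $f(x)$, from which confidence intervals follow.

\textsc{Geffroy}~(1964) estimated $f$ by the highest point above each cell of
a partition. \textsc{Girard} \& \textsc{Menneteau}~(2005), Theorem~1, proved
that weighted sums of these extreme values, corrected for bias, are
asymptotically Gaussian. Three of their six hypotheses, namely (H.2), (H.5)
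and (H.6), tie the partition and the weights to the unknown $f$. For
$s$-H\"older boundaries on $[0,1]^d$ with $s\leq1$, they come arbitrarily close
to the minimax speed $n^{-s/(s+d)}$. For periodic $C^2$ boundaries on an
interval, they obtain about $n^{-1/2}$ instead of $n^{-2/3}$. They leave open
the choice of the tuning parameters from the data. Later work falls into two
groups.

\begin{enumerate}
\item[(a)] Gaussian limits under known regularity. \textsc{Menneteau}~(2008)
and \textsc{Girard} \& \textsc{Menneteau}~(2008) treat iid samples, moderate
deviations and non-uniform intensities, under conditions on $f$ of the same
kind. The speed for $C^2$ boundaries becomes about $n^{-5/9}$.
\textsc{Rei\ss} \& \textsc{Selk}~(2017) and \textsc{Last} \&
\textsc{Molchanov}~(2022) prove central limit theorems for integrals of a
boundary lying in a known H\"older ball of order at most one.

\item[(b)] Adaptation without a limit law. In univariate regression with
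one-sided errors, \textsc{Jirak} \textit{et al}~(2014) select a bandwidth by
Lepski's method. Their pointwise quadratic risk carries a logarithmic loss,
which they show to be unavoidable.
\end{enumerate}

\noindent In regular models, inference and adaptation are known to conflict.
Honest confidence intervals at a given point cannot adapt
(\textsc{Low}~(1997)). Bands that may miss a small set of points adapt only
over a limited range of smoothness (\textsc{Cai} \textit{et al}~(2014)).

We modify the estimate of Girard and Menneteau so as to obtain both a Gaussian
limit and adaptation. i)~The hypotheses on $f$ disappear. For \emph{every}
integrable $f$ on an atomless standard probability space, the estimate is
consistent and asymptotically Gaussian outside a null set that does not depend
on $n$. ii)~A Berry--Esseen bound holds with constants free of $f$. iii)~On
$[0,1]^d$, given any $s^*\in(0,\infty]$, one estimate has speed
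$u_nn^{-s/(s+d)}$ for all H\"older orders $s\leq s^*$, where $u_n\to\infty$ as
slowly as we please. iv)~Its exceptional set is empty if $s=s^*$. If $s<s^*$,
this set has Hausdorff dimension at most
\[
d\left(1-\frac{s}{2s^*}\right).
\]
v)~No estimate with these speeds admits a smaller dimension bound.

Several ingredients are borrowed. The preliminary fit is an excess mass
estimate (\textsc{Hartigan}~(1987)). Choosing a resolution by a test is usual
for adaptive confidence sets (\textsc{Hoffmann} \& \textsc{Nickl}~(2011)). Our
test is a form of the low degree test (\textsc{Rubinfeld} \&
\textsc{Sudan}~(1996)). It is made observable by the unbiased estimation
formula of \textsc{Rei\ss} \& \textsc{Wahl}~(2019), Section~2.1, and our lower
bound uses Bernoulli perturbations as in their Lemma~2.15.

\section{The boundary estimate}

Let $(E,\mathcal{E},\nu)$ be a known probability space and let
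$f:E\to[0,\infty)$ be measurable and $\nu$-integrable. We observe a Poisson
process $N_n$ with intensity measure $nc(\nu\otimes\lambda)\mathbf{1}_S$, where
$S$ is given by (\ref{defS}) and $\lambda$ is the Lebesgue measure.
Integrability merely says that $N_n$ has finitely many points. The constant
$c>0$ is known until Corollary~\ref{coro}.

Let $(\mathcal{P}_j)_{j\geq0}$ be nested measurable partitions of $E$, where
$\mathcal{P}_j$ has $2^j$ cells of measure $2^{-j}$. Write $I_j(x)$ for the
cell of $\mathcal{P}_j$ containing $x$, and $\nu_I=\nu(\cdot\mid I)$. An
integer $k\geq1$ stands for the accuracy $2^{-k}$. To each $k$ we attach a
vector space $V_k$ of functions on $E$, a constant $B_k\geq1$, an integer
$p_k\geq1$, a power of two $m_k$, and measurable weights
$\omega_k(x)=(\omega_{k,r}(x))_{1\leq r\leq m_k}$. Set
\[
a_k=2B_k^{B_k^2+2},\quad \eta_k=2^{-p_k},\quad H_k=100a_k^2p_k,\quad
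L=\lfloor\log_2(nc/4)\rfloor,\quad J=\lceil\sqrt{L}\rceil.
\]
The accuracies in use are $1\leq k\leq\bar{k}_L$, for a given sequence
$(\bar{k}_L)$. Section~\ref{main} lists the conditions on these objects, and
Section~\ref{appl} gives explicit choices.

Each observed point is sent to one of four subsamples, with probability
$2^L/(nc)$ for each, and is otherwise discarded. Each subsample is completed by
a simulated Poisson process of intensity $2^L\nu\otimes\lambda$ on
$E\times(-\infty,0)$. This gives independent Poisson processes $N^1,\dots,N^4$
of intensity $2^L\nu\otimes\lambda$ on $\{y\leq f(x)\}$.

Fix $k$ and $I\in\mathcal{P}_{L-k}$, and \emph{multiply all ordinates by $2^k$}.
Above $I$, each $N^i$ now has intensity $\nu_I\otimes\lambda$ on
$\{y\leq f_k(x)\}$, where $f_k=2^kf$. When $k$ is fixed we write
$V,B,a,p,\eta,H,m,\omega$ without index. Let $e=(e_1,\dots,e_D)$ be an
orthonormal basis in $L^2(\nu_I)$ of the restriction of $V$ to $I$.

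\medskip\noindent\textbf{Preliminary fits.} Let $\hat{g}$ minimize
\[
\mathcal{C}(g)=N^1\{(x,y):x\in I,\ y>g(x)\}+\frac12\int g\,d\nu_I
\]
over the lattice $\Lambda=\{\sum_iz_ie_i:z\in\mathbb{Z}^D\}$, ties being broken
by a fixed enumeration. Define $\tilde{g}$ in the same way from $N^3$.

\medskip\noindent\textbf{Choice of the window.} Let $\chi$ be the indicator of
$\{|u|>3/2\}$ convolved $D+2$ times with the uniform density on
$[-1/(2D+4),1/(2D+4)]$. Thus $\chi$ is $C^{D+1}$, takes values in $[0,1]$,
vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Moreover
$|\chi^{(i)}|\leq(2D+4)^i$ for $i\leq D+1$. For
$(x_i,v_i)\in I\times\RR$, $0\leq i\leq D$, let $\Delta$ be the determinant of
the matrix with rows $(e(x_i),v_i)$, and put
\[
\psi(x_0,v_0,\dots,x_D,v_D)=\chi(\Delta/a)+\chi(2v_0/H).
\]
Take the pairs $(X,Y-\hat{g}(X))$, for $(X,Y)$ in $N^2$, that lie in
$I\times(-H,H]$. Distribute them independently and uniformly among groups
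$\Gamma_0,\dots,\Gamma_D$, and define
\[
\mathcal{L}_i\varphi=\int\varphi(x,-H)\,\nu_I(dx)
+(D+1)\sum_{(x,v)\in\Gamma_i}\partial_v\varphi(x,v),\qquad
T_k(I)=\mathcal{L}_0\cdots\mathcal{L}_D\,\psi,
\]
where $\mathcal{L}_i$ acts on the variables $(x_i,v_i)$.

The \emph{block} of $x$ is $\mathcal{B}_{L,k}(x)=I_{L-k-2p_k-J}(x)$. It
contains $2^{2p_k+J}$ cells $I\in\mathcal{P}_{L-k}$, and $\bar{T}_k(x)$ denotes
the average of $T_k(I)$ over them. We say that $k$ is \emph{accepted} at $x$ if
$\bar{T}_k(x)\leq4\eta_k$. Let $\hat{k}_n(x)$ be the largest accepted
$k\leq\bar{k}_L$, or $1$ if there is none.

\medskip\noindent\textbf{Smoothing of the extreme values.} Let $I=I_{L-k}(x)$,
and let $I^1,\dots,I^m$ be its subcells in $\mathcal{P}_{L-k+\log_2m}$. Let
$Y_r^*$ be the largest residual $Y-\tilde{g}(X)$ not exceeding $m$, among the
points of $N^4$ with $X\in I^r$. Set
\begin{equation}
\hat{f}_{n,k}(x)=2^{-k}\Big(\tilde{g}(x)+\sum_{r=1}^m\omega_r(x)(Y_r^*+m)\Big),
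\qquad \sigma_k(x)=2^{-k}m\|\omega(x)\|_2. \label{defest}
\end{equation}
Our estimate $\hat{f}_n(x)$ and its standard error $\hat{\sigma}_n(x)$ are
these two quantities at $k=\hat{k}_n(x)$. The term $2^{-k}m=1/(2^L\nu(I^r))$ is
the additive bias correction of \textsc{Menneteau}~(2008).

\section{Main results}\label{main}

We work under four assumptions, none of which involves $f$.

\medskip\noindent(A.1) The partitions $\mathcal{P}_j$ generate $\mathcal{E}$
up to $\nu$-null sets.

\medskip\noindent(A.2) $V_k$ is a finite dimensional space of bounded
measurable functions containing the constants. For every $g\in V_k$ and every
cell $I$ of any level, $\sup_I|g|\leq B_k\int|g|\,d\nu_I$.

\medskip\noindent(A.3) $m_k\leq k$, $\sum_r\omega_{k,r}(x)=1$,
$\|\omega_k(x)\|_2\leq1$, and
\[
\varepsilon_k:=a_k^2\,\sup_{x\in E}\max_r
\frac{|\omega_{k,r}(x)|}{\|\omega_k(x)\|_2}\to0\quad\text{as }k\to\infty.
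\]

\noindent(A.4) $\sum_kk^4\eta_k<\infty$ and $\bar{k}_L\to\infty$. There is
$L_0$ such that $k+2p_k+2J\leq L$ whenever $L\geq L_0$ and $k\leq\bar{k}_L$.

\medskip\noindent From now on $L\geq L_0$, and $(L,k)$ is called
\emph{admissible} if $k\leq\bar{k}_L$. Partitions satisfying (A.1) exist on
every atomless standard probability space. On any such space, the constants
satisfy (A.2) with $B_k=1$. The condition $\varepsilon_k\to0$ then says that
the largest normalized weight vanishes, as does (H.4) in \textsc{Girard} \&
\textsc{Menneteau}~(2005). Assumption (A.4) makes the tolerances of the tests
summable and makes the blocks shrink.

Below, $\Phi$ is the $N(0,1)$ distribution function. The letter $C$ denotes
constants depending only on the tuning sequences, and not on $f$, $c$, $n$,
$k$ or $x$.

\begin{theorem}\label{TCL}
Assume \textup{(A.1)--(A.4)} and let $f\geq0$ be any integrable function.

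\noindent a) There is a set $F$ with $\nu(F)=1$ such that
$\hat{\sigma}_n(x)\to0$ in probability for all $x\in F$, and
\[
\left\{\frac{\hat{f}_n(x_i)-f(x_i)}{\hat{\sigma}_n(x_i)}:1\leq i\leq q\right\}
\underset{\mathcal{D}}{\rightarrow}N(0,\mathrm{Id}_q)
\]
for all $x_1,\dots,x_q\in F$ lying in distinct cells of some $\mathcal{P}_j$.

\noindent b) There are sets $E_k$, $k\geq2$, not depending on $n$, with
$\nu(E_k)\leq C\sum_{l\geq k}l^4\eta_l$, such that for all $x\notin E_k$,
\begin{equation}
\sup_{t\in\RR}\left|\PP\left(\frac{\hat{f}_n(x)-f(x)}{\hat{\sigma}_n(x)}
\leq t\right)-\Phi(t)\right|
\leq C\sup_{l\geq k}\varepsilon_l+C2^{-J/2}+\PP(\hat{k}_n(x)<k). \label{BE}
\end{equation}
\end{theorem}

\noindent In (\ref{BE}), only the last term depends on $f$, and it is the
probability of an observable event. By a), the interval
$\hat{f}_n(x)\pm\Phi^{-1}((1+\gamma)/2)\,\hat{\sigma}_n(x)$ has vanishing
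length and asymptotic level exactly $\gamma$ at each $x\in F$.

When $c$ is unknown, let $t_n=1/\log n$ and
$\hat{c}_n=N_n(E\times[0,t_n])/(nt_n)$. Discard the points below $t_n$, use
$\hat{c}_n$ in place of $c$, and simulate the additional points on
$E\times(-\infty,t_n]$.

\begin{corollary}\label{coro}
If the essential infimum of $f$ is positive, Theorem~\ref{TCL}~a) holds for
this version of the estimate. It also holds for this version when $N_n$
consists of $n$ independent points drawn from the normalized restriction of
$\nu\otimes\lambda$ to $S$.
\end{corollary}

\section{Proofs of the main results}

Lemmas~\ref{fit}--\ref{select} show that the test measures the proportion of a
block on which $f_k$ is far from $V_k$. Lemma~\ref{stop} gathers these bad
parts, for all sample sizes at once, into one small set for each accuracy.
Propositions~\ref{fixed} and~\ref{random} give the Gaussian approximation away
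from these sets.

For a cell $I$ and $t>0$, define
\[
\rho_k(I,t)=\inf_{h\in V_k}\nu_I(|f_k-h|>t).
\]
Let $\bar{\rho}_{L,k}(x,t)$ be its average over the cells
$I\in\mathcal{P}_{L-k}$ of $\mathcal{B}_{L,k}(x)$. We use the following terms.
\begin{itemize}
\item The block $\mathcal{B}_{L,k}(x)$ is \emph{flat} if
$\bar{\rho}_{L,k}(x,4a_k)\leq5a_k^2\eta_k$.
\item The point $x$ is \emph{$(L,k)$-regular} if some $h\in V_k$ satisfies
\begin{equation}
\nu_{I_{L-k}(x)}(|f_k-h|>4a_k)\leq k^{-3}\quad\text{and}\quad
|f_k(x)-h(x)|\leq5a_k^2. \label{reg}
\end{equation}
\item The point $x$ is \emph{$k$-safe} if it is $(L,k)$-regular for every $L$
such that $(L,k)$ is admissible and $\mathcal{B}_{L,k}(x)$ is flat.
\end{itemize}
All three notions are deterministic.

Norms of functions refer to the cell $I$ under study and to $\nu_I$. Applying
(A.2) to $\sum_ie_i(x)e_i$ gives $\sum_ie_i(x)^2\leq B^2$ on $I$, whence
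$D\leq B^2$. We shall also use
\begin{equation}
2\leq2B^3\leq a,\qquad (D+1)B^D\leq a,\qquad
a_k^2m_k^{-1/2}\leq\varepsilon_k,\qquad a_k\leq Ck^{1/4}. \label{const}
\end{equation}
The last two inequalities follow from (A.3).

\begin{lemma}\label{fit}
The fit $\hat{g}$ exists almost surely. If $h\in V$ and $t>0$ satisfy
$\nu_I(|f_k-h|>t)\leq1/(14B)$, then
\[
\EE\exp\big(\|\hat{g}-h\|_\infty/(28B)\big)\leq\exp(t+5B^3).
\]
The same holds for $\tilde{g}$.
\end{lemma}

\begin{proof}
Let $g_0,g\in\Lambda$ and $u=g-g_0=\sum_iz_ie_i$. Then
\[
\mathcal{C}(g_0)-\mathcal{C}(g)
=N^1\{g_0<y\leq g\}-N^1\{g<y\leq g_0\}-\tfrac12\textstyle\int u\,d\nu_I.
\]
The two counts are independent Poisson variables, with means
\[
\alpha_+=\int\min(u_+,(f_k-g_0)_+)\,d\nu_I,\qquad
\alpha_-=\int\big[u_--\min(u_-,(g_0-f_k)_+)\big]\,d\nu_I.
\]
Since $(\log2)/2$ and $(1-\log2)/2$ both exceed $1/7$,
\begin{align}
\PP(\mathcal{C}(g)\leq\mathcal{C}(g_0))
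&\leq\EE\,2^{\mathcal{C}(g_0)-\mathcal{C}(g)}
=\exp\Big(\alpha_+-\frac{\alpha_-}2-\frac{\log2}2\int u\,d\nu_I\Big)\nonumber\\
&\leq\exp\Big(\int\min(|u|,|f_k-g_0|)\,d\nu_I-\frac{\|u\|_1}7\Big).\label{cher}
\end{align}
We have $B\|u\|_1\geq\|u\|_\infty\geq\|u\|_2\geq\sum_i|z_i|/B$, and $f_k$ is
integrable. So (\ref{cher}) is summable over $g$. Almost surely, only finitely
many $g$ satisfy $\mathcal{C}(g)\leq\mathcal{C}(g_0)$, and a minimizer exists.

Now choose $g_0\in\Lambda$ with $\|g_0-h\|_2\leq\sqrt{D}/2\leq B/2$, so that
$\|g_0-h\|_\infty\leq B^2/2$. The integral in (\ref{cher}) is at most
$t+B/2+\|u\|_\infty/(14B)\leq t+B/2+\|u\|_1/14$. Hence
$\PP(\hat{g}=g)\leq\exp(t+B/2-\|u\|_\infty/(14B))$, and
\[
\EE\,e^{\|\hat{g}-h\|_\infty/(28B)}
\leq e^{t+B/2+B/56}\Big(\sum_{z\in\mathbb{Z}}e^{-|z|/(28B^2)}\Big)^D
\leq e^{t+B/2+B/56}(57B^2)^{B^2}.
\]
The bound $\log(57B^2)\leq4.05B$ finishes the proof.
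\end{proof}

\begin{lemma}\label{test}
For all admissible $(L,k)$ and all $I\in\mathcal{P}_{L-k}$,\\
i) $\EE T_k(I)\geq a^{-2}\rho_k(I,4a)$;\\
ii) $\EE T_k(I)\leq2\eta+14a\,\rho_k(I,1)$;\\
iii) $\EE T_k(I)^2\leq4(9H)^{2a}$.
\end{lemma}

\begin{proof}
Put $G=\max(-H,\min(H,f_k-\hat{g}))$. Given $\hat{g}$, the groups $\Gamma_i$
are independent Poisson processes of intensity $(D+1)^{-1}\nu_I\otimes\lambda$
on $\{-H<v\leq G(x)\}$. By Campbell's formula,
$\EE(\mathcal{L}_i\varphi\mid\hat{g})=\int\varphi(x,G(x))\,\nu_I(dx)$.
Applying this to each pair of variables gives
\begin{equation}
\EE(T_k(I)\mid\hat{g})=\int\psi(x_0,G(x_0),\dots,x_D,G(x_D))\,
d\nu_I^{\otimes(D+1)}=\Theta_1+\Theta_2, \label{unb}
\end{equation}
where $\Theta_1,\Theta_2\geq0$ come from the two terms of $\psi$. Expand
$\Delta=\sum_iM_iv_i$ along the last column. By Hadamard's inequality and
(\ref{const}), $|M_i|\leq B^D\leq a/(D+1)$.

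i) The cofactor $M_0$ depends on $x_1,\dots,x_D$ only. Orthonormality gives
$\int M_0^2\,d\nu_I^{\otimes D}=D!\geq1$. As $|M_0|\leq a/2$, the set
$\{|M_0|\geq1/2\}$ has measure at least $a^{-2}$. Fix $(x_1,\dots,x_D)$ in this
set, and let $h\in V$ interpolate $G$ at these points. For $v_i=G(x_i)$ we get
$\Delta=M_0\,(G(x_0)-h(x_0))$. Thus $\chi(\Delta/a)=1$ as soon as
$|G(x_0)-h(x_0)|>4a$. Since $G=f_k-\hat{g}$ on $\{|G|<H\}$, and
$\hat{g}+h\in V$,
\[
\nu_I(|G-h|>4a)\geq\rho_k(I,4a)-\nu_I(|G|=H)\geq\rho_k(I,4a)-\Theta_2.
\]
Therefore $\Theta_1\geq a^{-2}(\rho_k(I,4a)-\Theta_2)$, which proves i).

ii) Let $h\in V$ and $\rho=\nu_I(|f_k-h|>1)$. If $\rho>1/(14B)$, then
(\ref{unb}) and $\psi\leq2$ give $\EE T_k(I)\leq2\leq14a\rho$. Otherwise, by
Lemma~\ref{fit} and (\ref{const}),
\[
\PP(\|\hat{g}-h\|_\infty>H/2-1)\leq\exp\Big(1+5B^3-\frac{H/2-1}{28B}\Big)
\leq e^{3a-7ap/2}\leq\eta.
\]
Suppose that $\|\hat{g}-h\|_\infty\leq H/2-1$ and that $|f_k-h|(x_i)\leq1$ for
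all $i$. Then $|G(x_i)|\leq H/2$, and $G(x_i)$ is within $1$ of
$(h-\hat{g})(x_i)$. The determinant vanishes on the values of a function of
$V$, so $|\Delta|\leq\sum_i|M_i|\leq a$. Hence the integrand in (\ref{unb}) is
zero. It follows that $\EE T_k(I)\leq2\eta+2(D+1)\rho\leq2\eta+14a\rho$. Take
the infimum over $h$.

iii) Each derivative of $\psi$ of order at most one in each $v_i$ is bounded by
$2\cdot3^{D+1}$, because $(2D+4)|M_i|/a\leq3$ and $2(2D+4)/H\leq1$. Thus
\[
|T_k(I)|\leq2\cdot3^{D+1}\prod_{i=0}^D\big(1+(D+1)\#\Gamma_i\big).
\]
Given $\hat{g}$, the factors are independent, with second moments at most
$(1+2H)^2+2H(D+1)\leq9H^2$. We conclude with $D+1\leq a$.
\end{proof}

\begin{lemma}\label{select}
For each $x$, with probability at least $1-C2^{-J/2}$, the following hold for
all $k\leq\bar{k}_L$.\\
i) If $k$ is accepted at $x$, then $\mathcal{B}_{L,k}(x)$ is flat.\\
ii) If $\bar{\rho}_{L,k}(x,1)\leq\eta_k/(14a_k)$, then $k$ is accepted at $x$.
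\end{lemma}

\begin{proof}
The variable $\bar{T}_k(x)$ is an average of $\eta_k^{-2}2^J$ independent
terms. By Chebyshev's inequality and Lemma~\ref{test}~iii),
\[
\PP\big(\exists k\leq\bar{k}_L:|\bar{T}_k(x)-\EE\bar{T}_k(x)|>\eta_k\big)
\leq2^{-J}\sum_{k\leq\bar{k}_L}4(9H_k)^{2a_k}.
\]
Here $k,p_k\leq L$ and $a_k\leq CL^{1/4}$, so the sum is at most
$\exp(CL^{1/4}\log L)\leq C2^{J/2}$. Off this event, acceptance implies
$\EE\bar{T}_k(x)\leq5\eta_k$, and $\EE\bar{T}_k(x)\leq3\eta_k$ implies
acceptance. Parts i) and ii) of Lemma~\ref{test} give the result.
\end{proof}

\noindent The tolerance $\eta_k$ depends on the accuracy and not on the sample
size. The next lemma shows that it is spent only once, at the first sample size
for which the block is flat.

\begin{lemma}\label{stop}
For each $k$ there is a set $U_k$, with $\nu(U_k)\leq6a_k^2\eta_k$, such
that:\\
i) whenever $(L,k)$ is admissible and $\mathcal{B}_{L,k}(x)$ is flat, some
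$h\in V_k$ satisfies $|f_k-h|\leq4a_k$ on $I_{L-k}(x)\setminus U_k$;\\
ii) the set $U_k^*=U_k\cup\{x:\sup_j\nu_{I_j(x)}(U_k)>k^{-3}\}$ has measure at
most $Ck^4\eta_k$, and every $x\notin U_k^*$ is $k$-safe.
\end{lemma}

\begin{proof}
Let $L(x)$ be the smallest $L$ such that $(L,k)$ is admissible and
$\mathcal{B}_{L,k}(x)$ is flat, with $L(x)=\infty$ if there is none. The level
$L-k-2p_k-\lceil\sqrt{L}\rceil$ of the blocks is nondecreasing in $L$. Hence
each of the disjoint sets $\{L(\cdot)=L\}$, $L<\infty$, is a union of flat
blocks $\mathcal{B}_{L,k}$. For each $I\in\mathcal{P}_{L-k}$ contained in
$\{L(\cdot)=L\}$, choose $h_I\in V_k$ with
\[
\nu_I(|f_k-h_I|>4a_k)\leq\rho_k(I,4a_k)+\eta_k.
\]
Let $U_k$ be the union, over all $L$ and all these $I$, of the sets
$I\cap\{|f_k-h_I|>4a_k\}$. Flatness gives $\nu(U_k)\leq(5a_k^2+1)\eta_k$.

In the situation of i), we have $L\geq L(x)$. So $I_{L-k}(x)$ is contained in
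$I=I_{L(x)-k}(x)$, and $h=h_I$ works. Doob's maximal inequality gives
$\nu(U_k^*)\leq(1+k^3)\nu(U_k)\leq Ck^4\eta_k$. For $x\notin U_k^*$, the
function $h$ of i) satisfies (\ref{reg}).
\end{proof}

\begin{proposition}\label{fixed}
If $(L,k)$ is admissible and $x$ is $(L,k)$-regular, then
\[
\sup_t\big|\PP\big(\hat{f}_{n,k}(x)-f(x)\leq t\sigma_k(x)\big)-\Phi(t)\big|
\leq C\varepsilon_k.
\]
\end{proposition}

\begin{proof}
By (\ref{const}), $k^{-3}\leq1/(14B_k)$ except for finitely many $k$, and these
are covered by enlarging $C$. Let $I=I_{L-k}(x)$, take $h$ as in (\ref{reg}),
and put
\[
U=I\cap\{|f_k-h|>4a\},\qquad W=5a^2+\|\tilde{g}-h\|_\infty.
\]
Lemma~\ref{fit} and Jensen's inequality give
$\EE W\leq5a^2+28B(4a+5B^3)\leq96a^2$. In particular
$\PP(W>m)\leq96\varepsilon_k$. We now condition on $\tilde{g}$ and assume that
$W\leq m$.

Let $f^\circ$ equal $f_k$ on $I\setminus U$ and $h$ on $U$. Then
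$|f^\circ-\tilde{g}|\leq W$ on $I$. Realize $N^4$ above $I$, together with a
process $N^\circ$, by restricting one Poisson process of intensity
$\nu_I\otimes\lambda$ on $I\times\RR$ to $\{y\leq f_k\}$ and to
$\{y\leq f^\circ\}$. Let $Y_r^\circ$ be the extreme values built from
$N^\circ$, whose residuals never exceed $m$. Write $m\zeta_r$ for the smallest
depth $f^\circ(X)-Y$ among the points of $N^\circ$ above $I^r$. The $\zeta_r$
are independent standard exponential variables, and
\[
|Y_r^\circ+m\zeta_r|\leq W.
\]
We have $Y_r^*=Y_r^\circ$ for all $r$, unless some $Y_r^\circ<-m^2$ or the
underlying process has a point above $U$ with residual in $[-m^2,m]$. Since
$m\leq k$, this exception has probability at most
$me^{1-m}+(m^2+m)k^{-3}\leq C/m$. Outside it, (\ref{defest}) gives
\[
\frac{\hat{f}_{n,k}(x)-f(x)}{\sigma_k(x)}
=\sum_{r=1}^m\frac{\omega_r(x)}{\|\omega(x)\|_2}(1-\zeta_r)+R,\qquad
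|R|\leq\frac{W(1+\|\omega(x)\|_1)}{m\|\omega(x)\|_2}\leq\frac{2W}{\sqrt{m}}.
\]
Here we used $|f_k(x)-\tilde{g}(x)|\leq W$ and
$1\leq\|\omega(x)\|_1\leq\sqrt{m}\,\|\omega(x)\|_2$. By (B.1) of the Appendix
and the Lipschitz continuity of $\Phi$, the conditional distribution function
is within $C\varepsilon_k+2W/\sqrt{m}+C/m$ of $\Phi$. Integrate over
$\tilde{g}$ and use (\ref{const}).
\end{proof}

\begin{proposition}\label{random}
If $k\geq2$ and $x$ is $l$-safe for all $l\geq k$, then (\ref{BE}) holds.
Moreover, the convergences in Theorem~\ref{TCL}~a) hold on the set of points
$x$ that are $l$-safe for all large $l$ and satisfy $\hat{k}_n(x)\to\infty$ in
probability.
\end{proposition}

\begin{proof}
Let $\mathcal{K}$ be the deterministic set of $l\in[k,\bar{k}_L]$ for which
$\mathcal{B}_{L,l}(x)$ is flat. By Lemma~\ref{select}~i),
\[
\PP(\hat{k}_n(x)\notin\mathcal{K})\leq\PP(\hat{k}_n(x)<k)+C2^{-J/2}.
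\]
The index $\hat{k}_n(x)$ is built from $N^1,N^2$, while the $\hat{f}_{n,l}(x)$
are built from $N^3,N^4$. We may therefore condition on $\hat{k}_n(x)=l$ and
apply Proposition~\ref{fixed} for each $l\in\mathcal{K}$. This gives
(\ref{BE}).

Letting $n$ and then $k$ tend to infinity gives the Gaussian limit at one
point. By (A.4), $(\hat{f}_n(x),\hat{\sigma}_n(x))$ depends only on the points
above $I_J(x)$. The $q$ coordinates are thus independent for large $n$.
Finally, (A.3) gives $\sigma_k(x)\leq k2^{-k}$, so $\hat{\sigma}_n(x)\to0$ in
probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TCL}]
Set $E_k=\bigcup_{l\geq k}U_l^*$. Part b) follows from Lemma~\ref{stop} and
Proposition~\ref{random}. By (A.4), $\bigcap_kE_k$ is a null set, and every
point outside it is $l$-safe for all large $l$.

Apply the martingale convergence theorem to the indicators of the countably
many sets $\{\lfloor f_k\rfloor=z\}$. By (A.1), for almost every $x$ and every
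$k$,
\[
\nu_{I_j(x)}(|f_k-f_k(x)|>1)\to0\quad\text{as }j\to\infty.
\]
Since $V_k$ contains the constants, $\bar{\rho}_{L,k}(x,1)\to0$ as
$L\to\infty$. By Lemma~\ref{select}~ii), $\PP(\hat{k}_n(x)\geq k)\to1$ for
every $k$. Proposition~\ref{random} now gives a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro}]
Remove from $F$ the set where $\sup_j\int f\,d\nu_{I_j(x)}=\infty$, which is
null by Doob's inequality. For large $n$ we have $f>t_n$ almost everywhere.
Then $\hat{c}_n$ is independent of the points above $t_n$, and
$n\EE(\hat{c}_n-c)^2=c\log n$. Let $\hat{L},\hat{J}$ be computed from
$\hat{c}_n$.

Given $\hat{c}_n$, the four subsamples have intensity $2^{\hat{L}}c/\hat{c}_n$
on $\{t_n<y\leq f(x)\}$, and the correct intensity $2^{\hat{L}}$ below $t_n$.
Only the points above $A=\bigcup_iI_{\hat{J}}(x_i)$ are used. By (B.2), the
squared total variation distance between their conditional law and the law with
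correct intensity is at most
\[
4\cdot2^{\hat{L}}\big(\sqrt{c/\hat{c}_n}-1\big)^2\int_Af\,d\nu
\leq\frac{n(\hat{c}_n-c)^2}{c}\int_Af\,d\nu
=O_{\PP}\big(2^{-\hat{J}}\log n\big)=o_{\PP}(1).
\]
With the correct intensity, the law of the procedure depends on $(n,c)$ only
through $L$. As $\hat{L}\to\infty$ in probability, the first claim follows.

On the event $\hat{L}\geq L-1$, whose probability tends to one, the procedure
uses only the observations in
$(E\times[0,t_n])\cup\bigcup_i(I_{J-1}(x_i)\times\RR)$. This region carries a
vanishing fraction of the mass of $S$. By (B.3), the restrictions to it of the
Poisson process and of the $n$-sample are at vanishing total variation
distance. This proves the second claim.
\end{proof}

\section{Applications}\label{appl}

We first compute the speed and the size of the exceptional set for H\"older
boundaries. We then show that this size cannot be reduced. Throughout,
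$E=[0,1)^d$ and $\nu$ is the Lebesgue measure. For $0<s<\infty$, $C^s$ is the
space of functions on $[0,1]^d$ whose derivatives of order $\lceil s\rceil-1$
are H\"older continuous with exponent $s+1-\lceil s\rceil$. Hausdorff dimension
is written $\dim_H$.

\subsection{Local polynomial estimates}

The partitions are obtained by halving the coordinates in turn, so the cells of
$\mathcal{P}_j$ are boxes of diameter $O(2^{-j/d})$. Let $V_k$ consist of the
polynomials of degree at most $\ell_k$. By equivalence of norms on the unit
cube and affine invariance, (A.2) holds with a constant $B_k$ depending only on
$\ell_k$ and $d$. We take $B_k\geq\ell_k+1$.

Fix any sequence $u_n\to\infty$. Let $m_k$ be the largest power of two not
exceeding $\max(1,\min(k,\inf_{n\geq k}u_n))$, and let $\omega_{k,r}=1/m_k$.
Let $\ell_k\to\infty$ so slowly that $a_k^2=o(m_k^{1/2})$. Then (A.3) holds.
Finally, fix $s^*\in(0,\infty]$ and set
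\begin{align*}
p_k&=\max\Big(1,\Big\lceil\frac{dk}{2s^*}-k^{2/3}\Big\rceil\Big),&
\bar{k}_L&=\Big\lfloor\frac{s^*L}{s^*+d}\Big\rfloor&&\text{if }s^*<\infty,\\
p_k&=\lceil\sqrt{k}\rceil,& \bar{k}_L&=L-4J&&\text{if }s^*=\infty.
\end{align*}
Assumption (A.4) is clear in the second case. In the first case, the inequality
$k+2p_k+2J\leq L$ is clear for large $L$ if $p_k=1$. If $p_k>1$, then $k+2p_k$
is at most $L/2+2$ for $k\leq\bar{k}_L/2$, and at most
$L+2-2(\bar{k}_L/2)^{2/3}$ for $\bar{k}_L/2<k\leq\bar{k}_L$. So (A.4) holds
again, and Theorem~\ref{TCL} applies to every integrable $f$.

\begin{theorem}\label{holder}
Suppose in addition that $f\in C^s$ with $s\leq s^*$.\\
a) For every $x\in E$, $\PP\big(\hat{\sigma}_n(x)\leq u_nn^{-s/(s+d)}\big)\to1$.\\
b) If $s<s^*$, the set $F$ of Theorem~\ref{TCL} can be chosen so that
\[
\dim_H(E\setminus F)\leq d\Big(1-\frac{s}{2s^*}\Big).
\]
c) If $s=s^*$, one can take $F=E$.\\
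d) If $\min f>0$, then a)--c) also hold in both settings of
Corollary~\ref{coro}.
\end{theorem}

\begin{proof}
By Taylor's formula there is $R\geq1$ such that, on each cell of
$\mathcal{P}_j$, $f$ is within $R2^{-js/d}$ of a polynomial of degree less than
$s$. Put $j(k)=\lceil(d/s)(k+\log_2R)\rceil$. For large $k$, the function $f_k$
is then within $1$ of an element of $V_k$ on every cell of level at least
$j(k)$.

a) Let $k^*$ be the largest $k$ with $L-k\geq j(k)$. Then
$sL/(s+d)-O(1)\leq k^*\leq sL/(s+d)$. For large $L$, the pair $(L,k^*)$ is
admissible and $\bar{\rho}_{L,k^*}(x,1)=0$. By Lemma~\ref{select}~ii),
$\PP(\hat{k}_n(x)\geq k^*)\to1$. On this event, since $L\leq n$ eventually,
\[
\hat{\sigma}_n(x)\leq2^{-k^*}m_n^{1/2}=O\big(u_n^{1/2}n^{-s/(s+d)}\big).
\]
We have also shown that $\hat{k}_n(x)\to\infty$ in probability at every $x$. By
Proposition~\ref{random}, it remains to find the points that are $k$-safe for
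all large $k$.

b) Let
\[
O_k=\Big\{x:\max_{j\leq j(k)}\nu_{I_j(x)}(U_k)>k^{-3}\Big\}\subset U_k^*.
\]
We claim that, for large $k$, every $x\notin O_k$ is $k$-safe. Let $(L,k)$ be
admissible with $\mathcal{B}_{L,k}(x)$ flat. If $L-k\geq j(k)$, a Taylor
polynomial satisfies (\ref{reg}). Otherwise take $h$ from
Lemma~\ref{stop}~i). The first condition in (\ref{reg}) holds because
$x\notin O_k$. For the second, let $Q=I_{j(k)}(x)\subset I_{L-k}(x)$, and let
$P\in V_k$ be within $1$ of $f_k$ on $Q$. Then $|P-h|\leq4a+1$ on
$Q\setminus U_k$, and $\nu_Q(U_k)\leq k^{-3}$. By (A.2),
\[
\sup_Q|P-h|\leq B(4a+1)+Bk^{-3}\sup_Q|P-h|.
\]
For large $k$ we have $Bk^{-3}\leq1/2$, so
$|f_k(x)-h(x)|\leq1+2B(4a+1)\leq5a^2$. This proves the claim.

We may thus take $E\setminus F=\limsup_kO_k$, a null set. The set $O_k$ is a
union of cells of $\mathcal{P}_{j(k)}$, each of diameter $O(2^{-k/s})$. Their
number is at most
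\[
C2^{j(k)}k^4\eta_k=2^{k(d/s-d/(2s^*))+o(k)}.
\]
The $t$-th powers of all these diameters have a finite sum over $k$ as soon as
$t>d-ds/(2s^*)$. This gives the dimension bound.

c) Admissibility gives $L-k\geq dk/s^*$. So, for large $k$, $f_k$ is within $R$
of an element of $V_k$ on each cell of $\mathcal{P}_{L-k}$. Since
$a_k\to\infty$, every point is $k$-safe for large $k$.

d) As $f$ is bounded, the total variation bounds in the proof of
Corollary~\ref{coro} hold at every point.
\end{proof}

\noindent For instance, take $d=1$ and $s^*=2$. For a $C^2$ boundary, the limit
is Gaussian everywhere, with speed $u_nn^{-2/3}$. For a Lipschitz boundary, the
same estimate has speed $u_nn^{-1/2}$, and the limit is Gaussian off a set of
dimension at most $3/4$. For any other integrable boundary, the limit is still
Gaussian almost everywhere.

\subsection{Optimality of the dimension bound}

Here $c$ is known. We consider arbitrary, possibly randomized, statistics
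$\check{f}_n(x)$ and $\check{\sigma}_n(x)>0$, jointly measurable in $x$ and the
data. Let $\mathcal{N}(f)$ be the set of $x\in E$ at which the sequence
$(\check{f}_n(x)-f(x))/\check{\sigma}_n(x)$ is not tight when the boundary is
$f$. No limit law, Gaussian or not, can hold on $\mathcal{N}(f)$.

\begin{theorem}\label{lower}
Let $0<s<s^*<\infty$. Assume that, for every positive $C^\infty$ boundary and
every $\beta<s^*/(s^*+d)$, $n^\beta\check{\sigma}_n(x)\to0$ in probability at
almost every $x$. Then
\[
\sup\{\dim_H\mathcal{N}(f):f\in C^s,\ \min f>0\}\geq d\Big(1-\frac{s}{2s^*}\Big).
\]
\end{theorem}

\noindent By Theorem~\ref{holder}, our estimate satisfies the hypothesis and
achieves equality. If an estimate adapts to all orders, the theorem applies
with every finite $s^*>s$, and the supremum is $d$.

\medskip
\begin{proof}
If $\mathcal{N}(g)$ has positive measure for some positive $g\in C^\infty$,
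there is nothing to prove. We may therefore assume that, for each such boundary
$g$ and each $\beta<s^*/(s^*+d)$,
\begin{equation}
n^\beta\big(\check{\sigma}_n(x)+|\check{f}_n(x)-g(x)|\big)\to0
\quad\text{in probability, for almost every }x. \label{fast}
\end{equation}
Fix $0<t<d(1-s/(2s^*))$. We can choose $\alpha$ and $\gamma$ with
\begin{equation}
ds/s^*<\alpha-s<d,\qquad (\alpha-s)/2<\gamma<d-t. \label{expo}
\end{equation}
For a finite measure $\mu$ on $E$, set
\[
\mathcal{I}(\mu)=\iint|x-y|^{-t}\mu(dx)\mu(dy),\qquad
\Psi(\mu)=2\mu(E)-\mathcal{I}(\mu).
\]
Let $K_0\subset E$ be a closed cube. A small multiple $\mu_0$ of the Lebesgue
measure on $K_0$ satisfies $\Psi(\mu_0)>\kappa$ for some $\kappa>0$. Put
$g_0=2$ and $n_0=1$, and write $\PP_{n,g}$ for probabilities under the boundary
$g$.

We shall construct smooth boundaries $g_l$, integers $n_l$, decreasing compact
sets $K_l$, and measures $\mu_l$ on $K_l$ with bounded densities, such that for
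all $l\geq1$,
\begin{equation}
\Psi(\mu_l)>\kappa,\qquad
\PP_{n_l,g_l}\big(\check{f}_{n_l}(x)-g_l(x)>l\check{\sigma}_{n_l}(x)\big)
\geq\tfrac12\quad\text{for all }x\in K_l. \label{induc}
\end{equation}

\textit{A random perturbation.} Suppose that $g=g_{l-1}$ and $\mu=\mu_{l-1}$
have been built. Let $\varphi:\RR^d\to[0,1]$ be a fixed $C^\infty$ function,
positive on $(0,1)^d$ and zero elsewhere. Let $\delta\to0$ with $1/\delta$ an
integer, and put $n=\lceil\delta^{-\alpha}\rceil$ and $\pi=\delta^\gamma$.
Divide $E$ into cubes $Q$ of side $\delta$ with lower corners $x_Q$, and let
$Q(x)$ be the cube containing $x$. Let the $\xi_Q$ be independent Bernoulli
variables of parameter $\pi$. Define
\begin{gather*}
b(x)=2^{-l}\delta^s\varphi\big((x-x_{Q(x)})/\delta\big),\qquad
g_\xi(x)=g(x)-\xi_{Q(x)}b(x),\\
A_x=\big\{l\check{\sigma}_n(x)+|\check{f}_n(x)-g(x)|<b(x)\big\}.
\end{gather*}
Under the Lebesgue measure, $\delta^{-s}b$ is positive almost everywhere and
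its law does not depend on $\delta$. Also $\delta^s\geq n^{-s/\alpha}$, and
$s/\alpha<s^*/(s^*+d)$ by (\ref{expo}). So (\ref{fast}) and dominated
convergence give
\begin{equation}
\int_E\PP_{n,g}(A_x^c)\,dx\to0. \label{Ax}
\end{equation}

\textit{The perturbation goes unnoticed.} Put
$\tau=nc\int_Qb=O(\delta^{s+d-\alpha})$. Let $Z_Q$ be $e^\tau$ times the
indicator that no observation above $Q$ lies between $g-b$ and $g$. Under
$\PP_{n,g}$, the $Z_Q$ are independent, with mean $1$ and second moment
$e^\tau$. Let $\bar{\PP}_x$ be the average of $\PP_{n,g_\xi}$ given
$\xi_{Q(x)}=1$. Its density with respect to $\PP_{n,g}$ is
$Z_{Q(x)}\prod_{Q\neq Q(x)}(1-\pi+\pi Z_Q)$. The second moment of this density
is at most
\[
e^\tau\exp\big(\delta^{-d}\pi^2(e^\tau-1)\big),
\]
which tends to $1$ by (\ref{expo}). The Cauchy--Schwarz inequality and
(\ref{Ax}) yield $\int\bar{\PP}_x(A_x^c)\,\mu(dx)\to0$.

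\textit{Choice of one perturbation.} Set
\[
G_\xi=\{x:\xi_{Q(x)}=1,\ \PP_{n,g_\xi}(A_x)\geq1/2\},\qquad
\mu_\xi=\pi^{-1}\mathbf{1}_{G_\xi}\,\mu.
\]
Markov's inequality, applied given $\xi_{Q(x)}=1$, shows that
\[
\EE\mu_\xi(E)\geq\int\big(1-2\bar{\PP}_x(A_x^c)\big)\mu(dx)=\mu(E)-o(1).
\]
The mean of $\pi^{-2}\xi_{Q(x)}\xi_{Q(y)}$ is $1$ if $Q(x)\neq Q(y)$, and
$1/\pi$ otherwise. Since $\mu$ has a bounded density,
\[
\EE\mathcal{I}(\mu_\xi)\leq\mathcal{I}(\mu)+O(\delta^{d-t-\gamma})
=\mathcal{I}(\mu)+o(1).
\]
Hence $\EE\Psi(\mu_\xi)>\kappa$ for small $\delta$. Fix such a $\delta$, with
moreover $n>n_{l-1}$ and $4cn_{l-1}\delta^s\leq1$. Then fix $\xi$ with
$\Psi(\mu_\xi)>\kappa$, and put $g_l=g_\xi$ and $n_l=n$. By inner regularity,
the restriction $\mu_l$ of $\mu_\xi$ to a suitable compact set
$K_l\subset G_\xi\cap K_{l-1}$ still has $\Psi(\mu_l)>\kappa$. For $x\in K_l$,
the event $A_x$ implies $\check{f}_n(x)-g_l(x)>l\check{\sigma}_n(x)$. So
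(\ref{induc}) holds.

\textit{Passage to the limit.} The $g_l$ decrease to a function $f\geq1$. The
derivatives of order $i$ of $g_l-g_{l-1}$ are $O(2^{-l}\delta^{s-i})$, where
$\delta$ is the side used at step $l$. The $C^s$ norm of $g_l-g_{l-1}$ is
therefore $O(2^{-l})$, and $f\in C^s$. By the choice of the sides,
$cn_l\int(g_l-f)\leq1/4$. At sample size $n_l$, the processes with boundaries
$g_l$ and $f$ can thus be coupled so as to agree with probability at least
$3/4$. Since $f\leq g_l$, (\ref{induc}) gives
\[
\PP_{n_l,f}\big(\check{f}_{n_l}(x)-f(x)>l\check{\sigma}_{n_l}(x)\big)\geq\tfrac14
\]
for all $l$ and all $x\in K=\bigcap_lK_l$. Hence $K\subset\mathcal{N}(f)$.

The probability measure $\mu_l/\mu_l(E)$ has energy at most
$(2\mu_l(E)-\kappa)/\mu_l(E)^2\leq1/\kappa$. A weak limit point of these
measures is carried by $K$, and has finite energy by lower semicontinuity. By
(B.4), $\dim_HK\geq t$. Let $t$ increase to $d(1-s/(2s^*))$.
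\end{proof}

\noindent The construction has limitations. It is randomized, its constants are
far too large for practical use, and it relies on the intensity being known up
to the factor $c$. Moreover, smoothing serves to produce an explicit Gaussian
law and not to gain accuracy: the error of the preliminary fit is negligible
next to $\hat{\sigma}_n(x)$. This is where the factor $u_n$ is spent.

\section{Appendix}

We record the classical results quoted in the proofs.

\medskip\noindent(B.1) If the $\zeta_r$ are independent standard exponential
variables and $\sum_rw_r^2=1$, then, for an absolute constant $C_0$,
\[
\sup_t\Big|\PP\Big(\sum_rw_r(1-\zeta_r)\leq t\Big)-\Phi(t)\Big|
\leq C_0\sum_r|w_r|^3\leq C_0\max_r|w_r|.
\]
This is the Berry--Esseen inequality, see \textsc{Petrov}~(1995), Chapter~5.

\medskip\noindent(B.2) If two Poisson processes have finite intensity measures
with densities $\lambda_1,\lambda_2$ with respect to a common measure, their
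squared total variation distance is at most
$\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2$. See \textsc{Reiss}~(1993),
Section~3.2.

\medskip\noindent(B.3) The total variation distance between the binomial law
with parameters $(n,\pi)$ and the Poisson law with mean $n\pi$ is at most
$\pi$, see \textsc{Barbour} \& \textsc{Hall}~(1984). The same bound holds for
the restrictions of an $n$-sample and of its Poisson version to a set of
probability $\pi$, because they have the same law given the number of points.

\medskip\noindent(B.4) If a compact set $K\subset\RR^d$ carries a probability
measure $\mu$ with $\iint|x-y|^{-t}\mu(dx)\mu(dy)<\infty$, then
$\dim_HK\geq t$. See \textsc{Mattila}~(1995), Chapter~8.

\section*{References}

\begin{description}
\item Barbour, A.D. and Hall, P. (1984) On the rate of Poisson convergence.
\emph{Math. Proc. Cambridge Philos. Soc.}, \textbf{95}, 473--480.

\item Cai, T.T., Low, M. and Ma, Z. (2014) Adaptive confidence bands for
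nonparametric regression functions. \emph{J. Amer. Statist. Assoc.},
\textbf{109}, 1054--1070.

\item Geffroy, J. (1964) Sur un probl\`eme d'estimation g\'eom\'etrique.
\emph{Publ. Inst. Statist. Univ. Paris}, \textbf{XIII}, 191--200.

\item Girard, S. and Menneteau, L. (2005) Central limit theorems for smoothed
extreme value estimates of Poisson point processes boundaries. \emph{J.
Statist. Plann. Inference}, \textbf{135}, 433--460. arXiv:1103.5884.

\item Girard, S. and Menneteau, L. (2008) Smoothed extreme value estimators of
non-uniform point processes boundaries with application to star-shaped supports
estimation. \emph{Comm. Statist. Theory Methods}, \textbf{37}, 881--897.
arXiv:1103.6112.

\item Hartigan, J.A. (1987) Estimation of a convex density contour in two
dimensions. \emph{J. Amer. Statist. Assoc.}, \textbf{82}, 267--270.

\item Hoffmann, M. and Nickl, R. (2011) On adaptive inference and confidence
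bands. \emph{Ann. Statist.}, \textbf{39}, 2383--2409.

\item Jirak, M., Meister, A. and Rei\ss, M. (2014) Adaptive function estimation
in nonparametric regression with one-sided errors. \emph{Ann. Statist.},
\textbf{42}, 1970--2002.

\item Korostelev, A.P. and Tsybakov, A.B. (1993) \emph{Minimax theory of image
reconstruction}, Lecture Notes in Statistics, \textbf{82}, Springer, New York.

\item Last, G. and Molchanov, I. (2022) Poisson hulls. arXiv:2212.02150.

\item Low, M.G. (1997) On nonparametric confidence intervals. \emph{Ann.
Statist.}, \textbf{25}, 2547--2554.

\item Mattila, P. (1995) \emph{Geometry of sets and measures in Euclidean
spaces}, Cambridge University Press.

\item Menneteau, L. (2008) Multidimensional limit theorems for smoothed extreme
value estimates of point processes boundaries. \emph{ESAIM Probab. Stat.},
\textbf{12}, 273--307.

\item Petrov, V.V. (1995) \emph{Limit theorems of probability theory}, Oxford
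University Press.

\item Rei\ss, M. and Selk, L. (2017) Efficient estimation of functionals in
nonparametric boundary models. \emph{Bernoulli}, \textbf{23}, 1022--1055.

\item Rei\ss, M. and Wahl, M. (2019) Functional estimation and hypothesis
testing in nonparametric boundary models. \emph{Bernoulli}, \textbf{25},
2597--2619. arXiv:1708.02854.

\item Reiss, R.-D. (1993) \emph{A course on point processes}, Springer, New
York.

\item Rubinfeld, R. and Sudan, M. (1996) Robust characterizations of
polynomials with applications to program testing. \emph{SIAM J. Comput.},
\textbf{25}, 252--271.
\end{description}

\end{document}
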